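# Sharp distortion and failure exponent in the spherical section property of wide random matrices

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the null space of an $m\times n$ matrix with i.i.d. entries from a fixed distribution of mean zero and variance one, in the range $n/m\to\infty$, $\log n=o(m)$. We show that its spherical section distortion is $(2+o(1))\log(n/m)$ in probability if and only if the entries satisfy an explicit tail condition. The condition always holds for Bernoulli and Gaussian entries, and for $n=\lfloor m^\gamma\rfloor$ it follows from a finite moment of order $2\gamma$. Under this condition we determine, for every $C_0>2$, the exact exponential rate of the probability that the distortion exceeds $C_0\log(n/m)$. For Bernoulli matrices the rate has a closed form. It equals the Gaussian rate up to $C_0\approx7.9$ and is governed by pairs of columns beyond that point.

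## 1 Introduction

A matrix is suitable for compressive sensing if each of its null vectors has a 1-norm much larger than its 2-norm. Kashin and Temlyakov [12] and Zhang [20] showed that the basic recovery theorems follow from this *spherical section property*, whose quality is measured by a distortion $\Delta$. The main theorem of Vavasis [19] states that an $m\times n$ Bernoulli or Gaussian matrix has distortion $C_0\log(n)(1+\log(n/m))$ with probability $1-\exp(-C_1m)$, for unspecified constants $C_0,C_1$.

The factor $\log n$ is known to be unnecessary. The best possible order is $1+\log(n/m)$, by Kashin [11] and Garnaev and Gluskin [5], and subgaussian matrices attain it [15]. The small-ball method [14] extends bounds of this order to heavier tails. For example, the recovery theorems of [13, 4, 1] assume control of logarithmically many moments. These results do not identify the best constants, and neither do the recent general estimates for Gaussian sections in [8].

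Sharp constants have been tied to Gaussian methods. For Gaussian matrices, Gordon's theorem [6] gives the upper bound $(2+o(1))\log(n/m)$ in the range considered here. Oymak and Tropp [16] transfer Gaussian thresholds to other distributions, but with an error $o(n)$ in the number of rows, which suits the case where $m$ is comparable to $n$.

We work in the range $n/m\to\infty$, $\log n=o(m)$, with a fixed entry distribution of mean zero and variance one. There we determine exactly which distributions have distortion $(2+o(1))\log(n/m)$. For all of them we find the exact tradeoff between the constant in the distortion and the constant in the failure probability. The typical distortion is universal in this class, but the failure exponent is not. We make no claim about the cases where $n/m$ is bounded or $n$ is exponential in $m$.

## 2 Spherical section property

**Definition 1.** *For an $m\times n$ matrix $A$ with $m<n$, the* distortion *$\Delta(A)$ is the least $\Delta$ such that $\|\mathbf v\|_1\ge\sqrt{m/\Delta}\,\|\mathbf v\|_2$ whenever $A\mathbf v=\mathbf 0$.*

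Throughout, $\xi$ is a fixed random variable with $E\xi=0$ and $E\xi^2=1$, and the entries of $A$ are independent copies of $\xi$. Bernoulli means uniform on $\{-1,1\}$. Limits are taken along a sequence of pairs $(m,n)$ for which
$$L:=\log(n/m)\to\infty,\qquad s:=\sqrt{2L/m}\to0. \tag{1}$$
With this notation, $\Delta(A)>2L/\theta$ means that some null vector satisfies $s\|\mathbf v\|_1<\sqrt\theta\,\|\mathbf v\|_2$.

The tail condition is the following.

**Property P.** For every $\epsilon>0$,
$$\sup_{1\le y\le L}\ s^{-2}\,y\,e^{y}\,\mathrm{Prob}(|\xi|>\epsilon y/s)\to0 .$$

To define the exponent, let $S_{\mathbf u}=\sum_ju_j\xi_j$, where $\mathbf u$ is a unit vector of any finite dimension and the $\xi_j$ are independent copies of $\xi$. For a random variable $S$ and $0<\theta\le1$, set
$$I_S(\theta)=\sup_{\lambda\ge0}\left(-\lambda\theta-\log Ee^{-\lambda S^2}\right),\qquad I(\theta)=\inf_{\mathbf u}I_{S_{\mathbf u}}(\theta).$$
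For a standard Gaussian $G$, and for the Bernoulli sum $(\xi_1+\xi_2)/\sqrt2$, the function $I_S$ equals respectively
$$I_G(\theta)=\frac{\theta-1-\log\theta}{2},\qquad I_2(\theta)=\frac{\theta\log\theta+(2-\theta)\log(2-\theta)}2 .$$

**Theorem 1.** *Assume (1).*

*(a) $\Delta(A)/(2\log(n/m))\to1$ in probability if and only if **P** holds.*

*(b) If **P** holds, then for each fixed $\theta\in(0,1)$ we have $0<I(\theta)\le I_G(\theta)$ and*
$$\mathrm{Prob}\left(\Delta(A)>\frac2\theta\log\frac nm\right)=\exp\big(-(I(\theta)+o(1))\,m\big).$$

*(c) The Gaussian and Bernoulli distributions have **P**. In the Gaussian case $I=I_G$. In the Bernoulli case there is a $\theta_*\in(0.253,0.254)$ such that*
$$I(\theta)=\min(I_G(\theta),I_2(\theta))=\begin{cases}I_2(\theta),&0<\theta\le\theta_*,\\ I_G(\theta),&\theta_*\le\theta\le1.\end{cases}$$

Thus, under (1) and **P**, the bound $\Delta\le C_0\log(n/m)$ fails with probability tending to one if $C_0<2$. If $C_0>2$, its exact failure exponent is $C_1=I(2/C_0)$. For comparison, in the Gaussian case Gordon's theorem and concentration give the smaller exponent $(1-\sqrt\theta)^2/2$.

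Section 3 treats **P** and the function $I$, and Section 4 computes $I$ for the Bernoulli distribution. To exclude bad null vectors, we split a vector into a lattice point and a remainder with small entries. Section 5 handles the remainder and Section 6 the lattice point. Section 7 constructs null vectors, and Section 8 completes the proof. We end this section with the splitting.

**Lemma 2.** *Fix $\eta\in(0,1)$ and let $\Lambda=\{\mathbf x\in\eta s\mathbf Z^n:s\|\mathbf x\|_1\le1\}$. Every unit vector $\mathbf v$ with $s\|\mathbf v\|_1\le1$ can be written as $\mathbf x+\mathbf z$, where $\mathbf x\in\Lambda$ and*
$$\|\mathbf v\|_1=\|\mathbf x\|_1+\|\mathbf z\|_1,\qquad\|\mathbf z\|_\infty\le\eta s,\qquad1-\sqrt\eta\le\|\mathbf x\|_2\le1 .$$
*A point of $\Lambda$ has at most $N=\lfloor1/(\eta s^2)\rfloor$ nonzero entries. Uniformly in $k$, at most $\exp(kL+o(m))$ points of $\Lambda$ have exactly $k$ nonzero entries.*

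*Proof.* Round each entry toward zero. Then $\|\mathbf z\|_2^2\le\|\mathbf z\|_1\|\mathbf z\|_\infty\le\eta$, which gives the first assertion. Choosing the support, the signs and the magnitudes bounds the count by
$$\binom nk2^k\binom Nk\le e^{kL}(em/k)^k4^N.$$
This suffices because $k\le N=o(m)$. □

## 3 Properties of the distribution

We first make **P** concrete.

**Lemma 3.** *If $Ee^{c|\xi|}<\infty$ for some $c>0$, then **P** holds along every sequence satisfying (1). If $n=\lfloor m^\gamma\rfloor$ with $\gamma>1$ and $m$ runs over all large integers, then **P** is equivalent to*
$$\mathrm{Prob}(|\xi|>t)=o\big(t^{-2\gamma}(\log t)^\gamma\big)\qquad(t\to\infty). \tag{2}$$
*In that case a finite moment of order $2\gamma$ is sufficient, and all lower moments are necessary.*

*Proof.* With an exponential moment, the expression in **P** is $O(s^{-2}ye^{y-c\epsilon y/s})$. This tends to zero uniformly in $y\ge1$.

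Let $n=\lfloor m^\gamma\rfloor$. Taking $y=L$ and $\epsilon=1$ in **P** gives $\mathrm{Prob}(|\xi|>t_m)=o(1/n)$, where $t_m=\sqrt{mL/2}$. Since $t_{m+1}/t_m\to1$ and $m\asymp t_m^2/\log t_m$, this implies (2).

Conversely, (2) bounds the expression in **P** by $o(1)\cdot L^\gamma s^{2\gamma-2}y^{1-2\gamma}e^y$. The factor multiplying $o(1)$ is log-convex in $y$ and is bounded at $y=1$ and at $y=L$. □

Write $\mathrm{KL}(Q|P)$ for relative entropy. We use its chain rule, its convexity, its monotonicity under maps, and the Donsker–Varadhan formula
$$\mathrm{KL}(Q|P)=\sup_F\left(\int F\,dQ-\log\int e^F\,dP\right).$$
On $\mathbf R^d$ the supremum may be taken over continuous $F$ of compact support. If $P_S$ is the law of $S$, Legendre duality gives the standard identity
$$I_S(\theta)=\inf\left\{\mathrm{KL}(Q|P_S):\int y^2\,dQ\le\theta\right\}. \tag{3}$$
See [3] for these facts and for Cramér's theorem.

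Let $\mathcal S$ be the weak closure of the set of laws of the $S_{\mathbf u}$. It is compact because the variances are bounded. By the central limit theorem, if $S\in\mathcal S$, $G$ is independent of $S$, and $\alpha^2+\beta^2=1$, then $\alpha S+\beta G\in\mathcal S$.

**Lemma 4.** *On $(0,1]$, the function $I$ is continuous and equals $\inf_{S\in\mathcal S}I_S$. The difference $I_G-I$ is nonincreasing and vanishes at $1$. Moreover $I(\theta)>0$ for $\theta<1$.*

*Proof.* Let $\bar I=\inf_{S\in\mathcal S}I_S$. It is nonincreasing, and $\bar I(1)=0$ by Jensen's inequality. We claim that
$$\bar I(\theta')\le\bar I(\theta)+\frac{(\theta-\theta')(1-\theta')}{2\theta'}\qquad(0<\theta'<\theta\le1). \tag{4}$$
Take $S\in\mathcal S$ and $Y\sim Q$ with $EY^2\le\theta$. Define $\kappa\ge0$ by $\kappa^2\theta=(\theta-\theta')(1-\theta')/\theta'$. With $G$ independent, the pair $(Y,G-\kappa Y)$ has relative entropy at most $\mathrm{KL}(Q|P_S)+\kappa^2\theta/2$ with respect to $(S,G)$. Also
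$$E\big(\alpha Y+\beta(G-\kappa Y)\big)^2\le\theta(\alpha-\kappa\beta)^2+\beta^2 .$$
The quadratic form on the right has determinant $\theta$ and trace $\theta'+\theta/\theta'$. It therefore equals $\theta'$ at some unit vector $(\alpha,\beta)$. Applying (3) to $\alpha S+\beta G$ proves (4).

It follows that $\bar I$ is finite and locally Lipschitz, with $-\bar I'\le(1-\theta)/(2\theta)=-I_G'$ almost everywhere. Hence $I_G-\bar I$ is nonincreasing.

Next let $S\in\mathcal S$ have $I_S(\theta')<\infty$, where $\theta'<\theta$. The concave function $-\lambda\theta-\log Ee^{-\lambda S^2}$ vanishes at $0$ and is negative at some $\lambda_0>0$. If $S_{\mathbf u}\to S$ in law, the corresponding functions converge uniformly on $[0,\lambda_0]$, so $I_{S_{\mathbf u}}(\theta)\to I_S(\theta)$. Thus $\bar I(\theta)\le I(\theta)\le\bar I(\theta')$, and continuity gives $I=\bar I$.

Finally, truncating and centering $\xi$ writes $S_{\mathbf u}$, uniformly in $\mathbf u$, as a term bounded in $L^4$ plus a term arbitrarily small in $L^2$. So the $S_{\mathbf u}^2$ are uniformly integrable. For $\theta<1$, choose $M$ with $E\min(S_{\mathbf u}^2,M)\ge(1+\theta)/2$ for all $\mathbf u$. Then $I(\theta)\ge\lambda(1-\theta)/2-\lambda^2M^2/2$, which is positive for small $\lambda$. □

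## 4 The exponent of the Bernoulli distribution

In this section $\xi$ is Bernoulli. Put
$$M_{\mathbf u}(\lambda)=Ee^{-\lambda S_{\mathbf u}^2},\qquad M_2(\lambda)=(1+e^{-2\lambda})/2 .$$
The values of $(I_G,I_2)$ are $(0.3136\ldots,0.3134\ldots)$ at $0.253$ and $(0.3122\ldots,0.3125\ldots)$ at $0.254$. Fix $\theta_*$ between these points with $I_G(\theta_*)=I_2(\theta_*)$, and define $\nu>0$ and $\lambda_*$ by
$$\nu^2=2\lambda_*=1/\theta_*-1<2.953 .$$

**Lemma 5.** *If $M_{\mathbf u}(\lambda_0)\le M_2(\lambda_0)$ for some $\lambda_0>0$, then the same inequality holds for all $\lambda>\lambda_0$.*

*Proof.* Let $\delta$ be the distribution function of the uniform law on $\{0,2\}$ minus that of $S_{\mathbf u}^2$. Then
$$M_2(\lambda)-M_{\mathbf u}(\lambda)=\lambda\int_0^\infty e^{-\lambda x}\delta(x)\,dx,\qquad\int_0^\infty\delta(x)\,dx=0 .$$
For some $x_0\in[0,2]$, we have $\delta\le0$ on $(x_0,2)$ and $\delta\ge0$ almost everywhere else.

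Choose $\alpha>0$ and $\beta$ so that $e^{-\lambda x}-\alpha e^{-\lambda_0x}-\beta$ vanishes at $x_0$ and $2$, doubly if $x_0=2$. By convexity of $y^{\lambda/\lambda_0}$, this function has the same sign pattern as $\delta$. Hence $\int e^{-\lambda x}\delta\ge\alpha\int e^{-\lambda_0x}\delta\ge0$. □

The next lemma is the main point of the section. The reduction to powers of the cosine in its second case is Haagerup's device for the Khintchine inequality [9].

**Lemma 6.** *Every unit vector $\mathbf u$ satisfies $M_{\mathbf u}(0.96)\le M_2(0.96)$ or $M_{\mathbf u}(\lambda_*)\le\sqrt{\theta_*}$.*

*Proof.* Assume $u_1\ge u_2\ge\cdots\ge0$, padding with zeros if needed, and write $a=u_1$, $b=u_2$. Note that
$$M_{\mathbf u}(\lambda_*)=E\phi(\nu G),\qquad\text{where }\phi(t)=\prod_j\cos(u_jt).$$

*Case 1: $(a+b)^2\ge7/4$.* Let $w=1-(a+b)^2/2\in[0,1/8]$, $R=\sum_{j\ge3}u_j\xi_j$ and $X=(a-b)\xi_1+R$. Then $ER^2\le w\le v:=EX^2$ and $EX^4\le3v^2$. Conditioning on $\xi_1\xi_2$ gives
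$$2M_{\mathbf u}(\lambda)=Ee^{-\lambda X^2}+Ee^{-\lambda(a+b+R)^2}.$$
The quadratic that agrees with $e^{-\lambda x}$ at $0$ and is tangent to it at $3v$ is convex and dominates it on $[0,\infty)$. So the first expectation is at most $\frac23+\frac13e^{-3\lambda v}$. For the second, use Taylor's formula and $(e^{-\lambda y^2})''\le4\lambda e^{-3/2}$. Together these give
$$2M_{\mathbf u}(\lambda)\le\tfrac23+\tfrac13e^{-3\lambda w}+e^{-2\lambda(1-w)}+2\lambda e^{-3/2}w .$$
The right side is convex in $w$. For $\lambda=0.96$ it equals $2M_2(0.96)>1.146$ at $w=0$, and it is less than $1.140$ at $w=1/8$. The first alternative follows.

*Case 2: $a^2\le1/3$.* The weighted arithmetic-geometric mean inequality gives
$$|\phi(t)|\le\sum_{u_j>0}u_j^2|\cos u_jt|^{1/u_j^2}.$$
It is therefore enough to prove that $F(p):=E|\cos(\nu G/\sqrt p)|^p\le\sqrt{\theta_*}$ for $p\ge3$. We use the Fourier series
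$$|\cos x|^p=c_p\sum_{k\in\mathbf Z}r_ke^{2ikx},\qquad c_p=\frac{\Gamma(\frac{p+1}2)}{\sqrt\pi\,\Gamma(\frac p2+1)},\qquad r_k=\prod_{j=1}^{|k|}\frac{p+2-2j}{p+2j}.$$
The classical bound $\Gamma(x+1)/\Gamma(x+\frac12)>\sqrt{x+1/4}$ gives $c_p^2\le2/(\pi(p+\frac12))$.

For $|k|\le p/2+1$, apply $(1-y)/(1+y)\le e^{-2y}$ with $y=(2j-1)/(p+1)$ to get $0\le r_k\le e^{-2k^2/(p+1)}$. For larger $|k|$, the $r_k$ alternate in sign and decrease in modulus, starting with a nonpositive term. Their total contribution to $F(p)=c_p\sum_kr_ke^{-2k^2\nu^2/p}$ is thus nonpositive.

Put $\beta=2\nu^2/p+2/(p+1)$, $q=e^{-\pi^2/\beta}$ and $\Theta=\sum_{k\in\mathbf Z}q^{k^2}$. Poisson summation yields
$$F(p)^2\le\frac{\pi c_p^2}{\beta}\Theta^2\le\frac{\Theta^2}{1+\nu^2+(\nu^2-1)/(2p)}\le\frac{\theta_*\Theta^2}{1+0.246/p}.$$
As a function of $p$, the quantity $\pi^2/\beta$ is concave, has limiting slope $\pi^2\theta_*/2>1$, and exceeds $3.99$ at $p=3$. Hence $q\le0.0185\,e^{3-p}\le0.0555/p$. It follows that $\Theta^2\le1+4.1q\le1+0.228/p$, as required.

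*Case 3: $a^2>1/3$ and $(a+b)^2<7/4$.* Let
$$\mu=\max\big((a+b)/2,\,18^{-1/4}\big),\qquad w=1-2\mu^2\in[1/8,\,0.5286].$$
Then $2\mu^4\le a^4+b^4$. We claim that for $t\ge0$,
$$\phi(t)\le\cos^2(\mu t)\,e^{-wt^2/2}+y_+^3,\qquad\text{where }y=\frac{\sqrt2\,t}3-\frac\pi2. \tag{5}$$
We may assume $\phi(t)>0$. We may also assume $t<6$, since otherwise $y>1$. If $at>3\pi/2$, then $y>0$ and
$$\phi(t)\le|\cos at|\le t-3\pi/2\le2.13y-1.38\le y^3 .$$
Suppose now that $at\le3\pi/2$. The negative factors of $\phi(t)$ then form an initial segment of even length. If there are at least four, then
$$\phi(t)\le\prod_{j=2}^4(u_jt-\pi/2)\le y^3,$$
because $(u_2+u_3+u_4)/3\le\sqrt{(1-a^2)/3}\le\sqrt2/3$.

Otherwise put $h(x)=|\cos x|e^{x^2/2}$. Since $h\le1$ on $[0,\pi/2]$, we have $\phi(t)\le e^{-t^2/2}h(at)h(bt)$. It remains to show that $h(at)h(bt)\le h(\mu t)^2$.

- If no factor is negative, use that $-\log h(x)$ is, on $[0,\pi/2)$, a series in $x^4,x^6,\ldots$ with positive coefficients, and that $2\mu^{2j}\le a^{2j}+b^{2j}$ for $j\ge2$.
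- If two factors are negative, use $(\log h)''=-\tan^2x\le0$ on $(\pi/2,3\pi/2)$ to get $h(at)h(bt)\le h((a+b)t/2)^2$. If $\mu>(a+b)/2$, then $\mu t<6\cdot18^{-1/4}<\pi$, and $h$ increases on $[\pi/2,\pi]$.

This proves (5). Now substitute $t=\nu|G|$. The first term of (5) has expectation
$$\sqrt{\theta_*}\,f(x),\qquad f(x)=\tfrac12\sqrt x\,(1+e^{1-x}),\qquad x=\frac1{\theta_*+(1-\theta_*)w}\in[1.54,\,2.89].$$
The derivative $f'$ has the sign of $e^{x-1}+1-2x$, a convex function vanishing at $1$. So $f$ is largest at an endpoint of this interval, and $f(1.54)<0.9821$, $f(2.89)<0.979$.

For the second term, note that $\sqrt2\nu/3<\kappa:=0.811$, and put $z=\pi/(2\kappa)$. Using $v^2/2\ge v-1/2$, its expectation is at most
$$\frac{2\kappa^3}{\sqrt{2\pi}}\int_0^\infty v^3e^{-(z+v)^2/2}\,dv\le\frac{12\kappa^3e^{(1-z^2)/2}}{\sqrt{2\pi}\,(z+1)^4}<0.0087 .$$
Since $\sqrt{\theta_*}>1/2$, we conclude that $M_{\mathbf u}(\lambda_*)\le0.9821\sqrt{\theta_*}+0.0087<\sqrt{\theta_*}$. □

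**Lemma 7.** *For the Bernoulli distribution, $I$ is given by the formula in Theorem 1(c).*

*Proof.* We have $I\le\min(I_G,I_2)$, by Lemma 4 and the choice $\mathbf u=(1,1)/\sqrt2$.

Let $\theta\le\theta_*$ and let $\mathbf u$ be any unit vector. The supremum defining $I_2(\theta)$ is attained at
$$\lambda=-I_2'(\theta)=\tfrac12\log\frac{2-\theta}\theta>0.96 .$$
If $M_{\mathbf u}(\lambda)\le M_2(\lambda)$, then $I_{S_{\mathbf u}}(\theta)\ge I_2(\theta)$. If not, Lemmas 5 and 6 give $M_{\mathbf u}(\lambda_*)\le\sqrt{\theta_*}<0.51<M_2(\lambda_*)$, and Lemma 5 forces $\lambda<\lambda_*$. Then, by convexity of $I_2$,
$$I_{S_{\mathbf u}}(\theta)\ge-\lambda_*\theta-\tfrac12\log\theta_*=I_2(\theta_*)+\lambda_*(\theta_*-\theta)\ge I_2(\theta).$$
So $I=I_2$ on $(0,\theta_*]$. In particular $I_G-I$ vanishes at $\theta_*$, and by Lemma 4 it vanishes on all of $[\theta_*,1]$. □

## 5 Vectors with small entries

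We return to a general $\xi$. The following lemma is the only place where the upper bound on the distortion uses **P**.

**Lemma 8.** *Assume **P**, and fix $\epsilon\in(0,1)$ and $D>0$. There are a constant $K=K(\epsilon,D)$ and sequences $B\to\infty$, $\delta\to0$ such that, for large $m$, the following event $\mathcal E_1$ has probability at least $1-2e^{-Dm}$. There is a set $W$ of at most $\delta m$ rows such that*
$$|\boldsymbol\zeta^TA\mathbf z|\le m\big((1+\epsilon)s\|\mathbf z\|_1+K\|\mathbf z\|_\infty/s\big) \tag{6}$$
*for all $\mathbf z\in\mathbf R^n$ and all $\boldsymbol\zeta\in\epsilon\mathbf Z^m$ that vanish on $W$ and satisfy $\|\boldsymbol\zeta\|_2\le\sqrt m$, $\|\boldsymbol\zeta\|_\infty\le B$.*

*Proof.* By **P**, there is a sequence $\beta\to0$ such that $Y=s|\xi|/\beta$ satisfies
$$\mathrm{Prob}(Y>y)\le o(s^2)\,e^{-y}/y\qquad\text{uniformly for }1\le y\le L. \tag{7}$$
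Set $B=\beta^{-1/2}$ and $\tilde\xi=\xi1_{\{Y\le L\}}$. Truncate the entries of $A$ in this way and call the resulting columns $\tilde{\mathbf a}_j$. Let $W$ be the set of rows that were changed.

By (7), $p:=\max(1/m,\,n\,\mathrm{Prob}(Y>L))\to0$. With $\delta=(\log(1/p))^{-1/2}$, we get $\mathrm{Prob}(|W|>\delta m)\le2^mp^{\delta m}\le e^{-Dm}$ for large $m$.

Cauchy–Schwarz gives $|E\tilde\xi|\le n^{-1/2}$ for large $m$. Also, by (7),
$$E\big(\xi^2e^{\sqrt\beta Y};Y\le L\big)\le e^{\sqrt\beta}+\beta^2s^{-2}E\big(Y^2e^{Y/2};1<Y\le L\big)=1+o(1).$$
Since $e^x\le1+x+x^2e^{|x|}/2$, it follows that, uniformly for $|b|\le B$,
$$\log Ee^{sb\tilde\xi}\le s|b|n^{-1/2}+(1+o(1))s^2b^2/2 .$$

Fix $\boldsymbol\zeta$ satisfying the two norm bounds, and put $X_j=s\boldsymbol\zeta^T\tilde{\mathbf a}_j$. As $smn^{-1/2}\to0$ and $s^2m/2=L$, we have $Ee^{\pm X_j}\le e^{(1+o(1))L}$. Thus, for large $m$,
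$$E\exp\big((|X_j|-2(1+\epsilon)L)_+\big)\le1+e^{-L}=1+m/n .$$
The $X_j$ are independent. Outside an event of probability $e^{(1-K)m}$, we therefore have
$$\sum_j\big(|X_j|-2(1+\epsilon)L\big)_+\le Km .$$
A volume comparison shows that $\epsilon\mathbf Z^m$ has at most $e^{\kappa m}$ points of norm at most $\sqrt m$, where $\kappa=\kappa(\epsilon)$. Take $K=D+\kappa+1$ and apply the union bound. If $\boldsymbol\zeta$ vanishes on $W$, then $\boldsymbol\zeta^TA\mathbf z=\sum_jz_jX_j/s$. Now (6) follows from $2L/s=sm$. □

## 6 Probability of a short image

A union bound over all of $\Lambda$ at once would lose the sharp constant. We instead group the entries by magnitude and apply a union bound to each initial collection of groups. This produces nested entropy constraints, as in Derrida's generalized random energy model. The next lemma converts them into a 1-norm.

Let $\gamma$ now denote the law $N(0,1)$. We use Talagrand's transportation inequality [18]: the monotone coupling of $Y\sim Q$ and $G\sim\gamma$ satisfies $E(Y-G)^2\le2\,\mathrm{KL}(Q|\gamma)$.

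**Lemma 9.** *Let $\sigma_0\ge0$ and $\sigma_l=c_l\sqrt{H_l}$ for $1\le l\le J$, where $H_l\ge0$ and $c_1\ge\cdots\ge c_J\ge0$. Suppose $\sigma:=(\sum_{l=0}^J\sigma_l^2)^{1/2}>0$. Let $P_0$ be a law on $\mathbf R$, belonging to $\mathcal S$ if $\sigma_0>0$. Suppose $D<I(\theta)$ and that the laws $Q_l$ of $(Y_0,\ldots,Y_l)$ satisfy*
$$\mathrm{KL}(Q_l\,|\,P_0\otimes\gamma^{\otimes l})\le D+H_1+\cdots+H_l\qquad(0\le l\le J).$$
*Then*
$$\Big\|\sum_{l=0}^J\sigma_lY_l\Big\|_{L^2}+\sum_{l=1}^J\sigma_l\sqrt{2H_l}\ge\sigma\sqrt\theta .$$

*Proof.* Call the relative entropies $D_l$. By the chain rule, $d_l=D_l-D_{l-1}$ is the mean relative entropy, with respect to $\gamma$, of the conditional law of $Y_l$ given its predecessors. Put
$$d_l'=(D_l-D)_+-(D_{l-1}-D)_+\in[0,d_l].$$
Then
$$\sum_{j=1}^ld_j'\le\sum_{j=1}^lH_j\quad\text{for all }l,\qquad D_0+\sum_{l=1}^J(d_l-d_l')\le D. \tag{8}$$

We realize the $Y_l$ successively, together with new variables $Y_l'$, starting from $Y_0'=Y_0$. Given the past, draw $(Y_l,G_l)$ from the monotone coupling of the conditional law of $Y_l$ with $\gamma$. Using an independent coin, set $Y_l'=G_l$ with probability $d_l'/d_l$ and $Y_l'=Y_l$ otherwise. Here $0/0$ is read as $0$.

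Talagrand's inequality gives $E(Y_l-Y_l')^2\le2d_l'$. By convexity, the conditional law of $Y_l'$ given the whole past has mean relative entropy at most $d_l-d_l'$. By convexity again, the same bound holds when we condition only on $Y_0',\ldots,Y_{l-1}'$. So by (8), the law of $(Y_0',\ldots,Y_J')$ has relative entropy at most $D$ with respect to $P_0\otimes\gamma^{\otimes J}$.

Under that product measure, the law of $\sum\sigma_ly_l/\sigma$ belongs to $\mathcal S$. Since $D<I(\theta)$, formula (3) and Lemma 4 imply $\|\sum\sigma_lY_l'\|_{L^2}\ge\sigma\sqrt\theta$. Finally,
$$\Big\|\sum_l\sigma_l(Y_l-Y_l')\Big\|_{L^2}\le\sum_{l\ge1}c_l\sqrt{2H_ld_l'}\le\sum_{l\ge1}\frac{c_l(H_l+d_l')}{\sqrt2}\le\sqrt2\sum_{l\ge1}c_lH_l .$$
The last step is summation by parts, using (8) and the monotonicity of the $c_l$. The right side equals $\sum_{l\ge1}\sigma_l\sqrt{2H_l}$. □

**Lemma 10.** *Fix $\eta,\theta\in(0,1)$ and $0<D<I(\theta)$. There are events $\mathcal E_2$ of probability at least $1-e^{-Dm+o(m)}$ with the following property. Along any subsequence, choose matrices $A\in\mathcal E_2$ and points $\mathbf x\in\Lambda$ with $1-\sqrt\eta\le\|\mathbf x\|_2\le1$. Then, along a further subsequence, $s\|\mathbf x\|_1$ tends to a limit $\ell$, the empirical distribution of the entries of $A\mathbf x$ tends weakly to a law $\mu$, and*
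$$\Big(\int y^2\,d\mu\Big)^{1/2}+\ell\ge(1-\sqrt\eta)\sqrt\theta .$$

*Proof.* Fix $J$ with $D+1/(2\eta J)<I(\theta)$. For $\mathbf x\in\Lambda$ define
$$T_0=\{j:|x_j|>J\eta s\},\qquad T_l=\{j:|x_j|=(J+1-l)\eta s\}\quad(1\le l\le J).$$
Let $\mathbf x(T_l)$ be the restriction of $\mathbf x$ to $T_l$, and put $\sigma_l=\|\mathbf x(T_l)\|_2$ and $H_l=|T_l|L/m$. Then $H_0\le1/(2\eta J)$ and $\sum_lH_l\le1/(2\eta)$. For $l\ge1$,
$$\sigma_l=\sqrt2\,\eta(J+1-l)\sqrt{H_l},\qquad\sigma_l\sqrt{2H_l}=s\|\mathbf x(T_l)\|_1. \tag{9}$$
For row $i$, set $Y_{il}=\sum_{j\in T_l}A_{ij}x_j/\sigma_l$, or $0$ if $T_l$ is empty. The vectors $(Y_{i0},\ldots,Y_{il})$, $1\le i\le m$, are i.i.d. and have independent coordinates. Let $P_l$ be their law and $\hat Q_l$ their empirical distribution.

For each $l$, fix a countable list of test functions on $\mathbf R^{l+1}$. It consists of a uniformly dense subset of the continuous functions of compact support, together with the functions $F_M=M1_{\{\|\mathbf y\|_2>e^M\}}$, $M=1,2,\ldots$. Let $\mathcal E_2$ be the event that
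$$\int F\,d\hat Q_l\le\log\int e^F\,dP_l+D+H_0+\cdots+H_l \tag{10}$$
for all $\mathbf x\in\Lambda$, all $l$, and the first $m$ functions in each list.

Inequality (10) depends only on the restriction of $\mathbf x$ to $T_0\cup\cdots\cup T_l$, which is itself a point of $\Lambda$. If that point has $k$ nonzero entries, the exponential Markov inequality bounds the probability that (10) fails by $e^{-Dm-kL}$. Lemma 2 and the union bound give the stated probability.

Now take sequences as in the statement. Since $\int e^{F_M}dP_J\le1+(J+1)e^{-M}$, inequality (10) shows that the $\hat Q_J$ are tight. Pass to a subsequence along which $\hat Q_J$, $P_J$, $s\|\mathbf x\|_1$ and all the $\sigma_l$ and $H_l$ converge. Keep the same symbols for the limits, and write $Q_l$ for the limit of $\hat Q_l$. By (10) and the Donsker–Varadhan formula,
$$\mathrm{KL}(Q_l|P_l)\le(D+H_0)+H_1+\cdots+H_l .$$

If $l\ge1$ and $H_l>0$, then $|T_l|\to\infty$ by (1). The central limit theorem then shows that the corresponding factor of $P_J$ is $\gamma$. If $l\ge1$ and $H_l=0$, then $\sigma_l=0$ and we delete that coordinate, which preserves the entropy bounds. Also $P_0\in\mathcal S$ if $\sigma_0>0$.

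The empirical distribution of $A\mathbf x$ converges to the law of $\sum\sigma_ly_l$ under $Q_J$. Lemma 9, with $D+H_0$ in place of $D$, and (9) finish the proof. □

## 7 Construction of null vectors

Nothing in this section assumes **P**. We first show that a bounded vector can be represented by the columns with the Gaussian value of the 1-norm. Locating points in a random polytope through their half-space depth is a known method; see [7, 10, 17].

We use the $\epsilon$-net theorem [2] for half-spaces. If $n'>m$ and $pn'\ge8$, then $n'$ i.i.d. points of $\mathbf R^m$ meet every closed half-space of probability greater than $p$, except with probability at most
$$2\big(2en'/(m+1)\big)^{m+1}2^{-pn'/2}. \tag{11}$$

**Lemma 11.** *Fix $0<r<r'$ and a sequence $B=o(1/s)$. Let $A'$ consist of $n'\ge n/4$ prescribed columns of $A$. With probability tending to one, every $\mathbf y$ with $\|\mathbf y\|_2\le r\sqrt m$ and $\|\mathbf y\|_\infty\le B$ equals $A'\mathbf z$ for some $\mathbf z$ with $s\|\mathbf z\|_1\le r'$.*

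*Proof.* It suffices to place $\mathbf b=s\mathbf y/r'$ in the convex hull of the columns. Note that $\|\mathbf b\|_\infty=o(1)$ and $\|\mathbf b\|_2^2/2\le(r/r')^2L$. All estimates below are uniform in $\mathbf y$.

Fix $\kappa\in((r/r')^2,1)$. By truncating, centering and rescaling the identity function, choose a bounded $\psi$ with
$$E\psi(\xi)=0,\qquad E\xi\psi(\xi)=1,\qquad(r/r')^2E\psi(\xi)^2<\kappa .$$
Let $P$ be the law of a column $\mathbf a$, and define $Q$ by $dQ/dP=\prod_i(1+b_i\psi(a_i))$. Under $Q$, the column has independent entries and mean $\mathbf b$. Also, $\log(dQ/dP)$ has mean $(1+o(1))\|\mathbf b\|_2^2E\psi(\xi)^2/2$ and variance $O(L)$. Hence $Q(dQ/dP>e^{\kappa L})=o(1)$.

For a unit vector $\boldsymbol\zeta$, let $Z=\boldsymbol\zeta^T(\mathbf a-\mathbf b)$. Under $Q$ it is centered, with variance at most $2$ for large $m$. Symmetrization, Jensen's inequality and Khintchine's inequality give
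$$E_Q|Z|\ge2^{-3/2}\min_iE_Q|a_i-b_i|=2^{-3/2}E|\xi|-o(1).$$
Thus $Q(Z\ge0)\ge(E_QZ_+)^2/E_QZ^2\ge2c$ for a constant $c>0$. Consequently $P(Z\ge0)>p:=ce^{-\kappa L}$.

So every closed half-space containing $\mathbf b$ has probability greater than $p$. The bound (11) is at most $\exp(O(mL)-c'me^{(1-\kappa)L})$ with $c'>0$, and this tends to zero. Outside that exceptional event, no admissible $\mathbf b$ can be separated from the columns. □

**Lemma 12.** *Fix a unit vector $\mathbf u\in\mathbf R^d$. There is a sequence $B\to\infty$ with*
$$B=o(1/s),\qquad m\,\mathrm{Prob}(|S_{\mathbf u}|>B)=o(L). \tag{12}$$
*Divide the first third of the columns into blocks of $d$. With probability tending to one, some block $A_0$ has $\|A_0\mathbf u\|_\infty\le B$. For the first such block, $\mathbf g=A_0\mathbf u$ satisfies, for each fixed $M$,*
$$\|\mathbf g\|_2^2/m\to1,\qquad\#\{i:g_i>M\}/m\to\mathrm{Prob}(S_{\mathbf u}>M)\qquad\text{in probability.}$$

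*Proof.* Finite variance gives $\mathrm{Prob}(|S_{\mathbf u}|>\delta/s)=o(s^2)$ for each $\delta>0$. Letting $\delta\to0$ slowly gives (12). Each block then succeeds with probability $e^{-o(L)}$, and there are more than $e^L$ independent blocks.

The entries of $\mathbf g$ are i.i.d., with the law of $S_{\mathbf u}$ conditioned on $|S_{\mathbf u}|\le B$. Their squares are uniformly integrable, so the weak law of large numbers applies. □

When **P** fails, columns with several large entries give a cheaper representation. Lecué and Mendelson [13] used columns with large entries to obstruct sparse recovery. Here we need to detect a change in the leading constant.

**Lemma 13.** *If **P** fails, then there is a $\theta<1$ such that $\mathrm{Prob}(\Delta(A)>2L/\theta)\to1$ along a subsequence.*

*Proof.* There are $\epsilon,c>0$ and a subsequence along which
$$f(y):=s^{-2}ye^y\,\mathrm{Prob}(|\xi|>\epsilon y/s)\ge c$$
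for some $y\in[1,L]$. Choose such a $y$ larger than half the supremum of all such points, and put $\tau=\epsilon y/s\to\infty$. Since $\tau^2\,\mathrm{Prob}(|\xi|>\tau)\to0$, we must have $y\to\infty$.

If $2y\le L$, put $k=\lfloor L/(2y)\rfloor$ and $U=(\tau,2\tau]$; here $f(2y)<f(y)$. Otherwise put $k=1$ and $U=(\tau,\infty)$. In both cases
$$L/4\le ky\le L,\qquad\mathrm{Prob}(|\xi|\in U)\ge\tfrac12\mathrm{Prob}(|\xi|>\tau).$$
After passing to a subsequence and possibly replacing $A$ by $-A$, we have
$$\mathrm{Prob}(\xi\in U)\ge q:=cs^2e^{-y}/(4y).$$
Note that $cke^{-y}/2\le mq\le2cke^{-y}$.

Generate each entry in the middle third of the columns as follows. With probability $q$, *mark* it and draw it from the law of $\xi$ conditioned on $U$. Otherwise draw it from the residual law. The residual law has density at most $2$ with respect to the law of $\xi$. Its mean is bounded in modulus by $2E(|\xi|;|\xi|>\tau)=o(s)$.

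Let $M=32/\epsilon$. By the central limit theorem we can fix $\mathbf u$ and $\delta>0$ with $\mathrm{Prob}(S_{\mathbf u}>M)>2\delta$. Take $\mathbf g$ from Lemma 12. With probability tending to one, $W=\{i:g_i>M\}$ has at least $2\delta m$ elements. We condition on such a $\mathbf g$.

Put $c_1=\min(1,c\delta/4)$ and $N=\lfloor m\min(\delta,c_1/8)\rfloor$. Scan the middle columns until $N$ have been selected. A column is selected if it has exactly $k$ marks, all in rows of $W$ that were marked fewer than $k$ times in previously selected columns. At least $|W|-N\ge\delta m$ rows are always available. So each column is selected with conditional probability at least
$$(\delta mq/k)^ke^{-2mq}\ge(c_1e^{-y})^k\ge c_1e^{-L}.$$
For the last inequality, either $k=1$, or $2ky\le L$ and eventually $c_1\ge e^{-y}$. Therefore $N$ columns are found with probability tending to one.

For a selected column $\mathbf a_j$, let $w_j\le1$ be $\tau$ divided by its largest marked entry. The marked entries of $w_j\mathbf a_j$ lie in $[\tau/2,\tau]$. Write
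$$\mathbf b=\frac1{sN}\sum_{j\text{ selected}}w_j\mathbf a_j=\mathbf b'+\mathbf b'',$$
where $\mathbf b'$ collects the marked entries. By construction,
$$\mathbf g^T\mathbf b'\ge\frac{Mk\tau}{2s}\ge2m,\qquad\|\mathbf b'\|_\infty\le\frac{k\tau}{sN}\le\frac{\epsilon m}{2N}\le C$$
for a constant $C$.

Given the marks and the marked values, the unmarked entries are independent. Hence $E(b_i'')^2\le o(1)+2/(s^2N)=o(1)$, and $\|\mathbf b''\|_2=o(\sqrt m)$ in probability.

We also have $s\|\mathbf b''\|_\infty\to0$ in probability. To see this, split the unmarked entries at a fixed level $T$ and center both parts. The bounded parts are handled by Hoeffding's inequality and a union bound over the rows. By Chebyshev's inequality, the other parts contribute more than $t$ to some $s|b_i''|$ with probability at most $2mE(\xi^2;|\xi|>T)/(Nt^2)$. This is arbitrarily small for large $T$.

Fix $\alpha\in(0,1/4)$ with $C^2\alpha\le1/2$. In probability, $\|\mathbf g-\alpha\mathbf b'\|_2^2\le(1-7\alpha/2+o(1))m$. Thus, with probability tending to one,
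$$\|\mathbf g-\alpha\mathbf b\|_2\le(1-3\alpha/2)\sqrt m,\qquad\|\mathbf g-\alpha\mathbf b\|_\infty\le B'$$
for a deterministic sequence $B'=o(1/s)$.

Lemma 11 represents $\mathbf g-\alpha\mathbf b$ by the last third of the columns, with $s\|\mathbf z\|_1\le1-5\alpha/4$. Together, $\mathbf u$, the coefficients $-\alpha w_j/(sN)$ and $-\mathbf z$ form a null vector $\mathbf v$. It satisfies $\|\mathbf v\|_2\ge1$ and $s\|\mathbf v\|_1\le1-\alpha/4+o(1)$. □

## 8 Proof of the main theorem

*Upper bound in (b).* Fix $\theta<\theta_1<1$ and $0<D<I(\theta_1)$. Choose first $\epsilon$ and then $\eta$ so small that, with $K=K(\epsilon,D)$ from Lemma 8,
$$\frac{(1+\epsilon)\sqrt\theta+K\eta}{1-\epsilon}<(1-\sqrt\eta)\sqrt{\theta_1}. \tag{13}$$
Take $\mathcal E_1$ from Lemma 8, and $\mathcal E_2$ from Lemma 10 applied with $\theta_1$. We claim that for large $m$, every $A\in\mathcal E_1\cap\mathcal E_2$ has $\Delta(A)\le2L/\theta$.

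Suppose not. Then along a subsequence there are such matrices with unit null vectors $\mathbf v$ satisfying $s\|\mathbf v\|_1\le\sqrt\theta$. Write $\mathbf v=\mathbf x+\mathbf z$ as in Lemma 2, and pass to the subsequence given by Lemma 10. With $r=(\int y^2d\mu)^{1/2}$, we have
$$r+\ell\ge(1-\sqrt\eta)\sqrt{\theta_1},\qquad\limsup s\|\mathbf z\|_1\le\sqrt\theta-\ell. \tag{14}$$
Since $\ell\le\sqrt\theta$, (13) shows that $r>0$.

Choose $M$ such that $\pm M$ are not atoms of $\mu$ and $r_M:=(\int_{|y|\le M}y^2d\mu)^{1/2}>0$. Obtain $\mathbf y$ from $A\mathbf x$ by setting to zero the entries indexed by the set $W$ of Lemma 8 and the entries of modulus greater than $M$. Then $\|\mathbf y\|_2/\sqrt m\to r_M$.

Round the entries of $\sqrt m\,\mathbf y/\|\mathbf y\|_2$ toward zero to get $\boldsymbol\zeta\in\epsilon\mathbf Z^m$. Its entries stay bounded, so (6) applies to it for large $m$. Since $A\mathbf x=-A\mathbf z$,
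$$(1-\epsilon)\sqrt m\,\|\mathbf y\|_2\le\boldsymbol\zeta^T\mathbf y=\boldsymbol\zeta^TA\mathbf x\le m\big((1+\epsilon)s\|\mathbf z\|_1+K\eta\big).$$
Divide by $m$, let $m\to\infty$, and then let $M\to\infty$. We obtain
$$(1-\epsilon)r\le(1+\epsilon)(\sqrt\theta-\ell)+K\eta .$$
Thus $r+\ell$ is at most the left side of (13), contradicting (14).

The claim gives $\mathrm{Prob}(\Delta(A)>2L/\theta)\le e^{-Dm+o(m)}$. By continuity of $I$, we may take $D$ arbitrarily close to $I(\theta)$.

*Lower bound in (b).* Fix $0<\theta_0<\theta_1<\theta$ and a unit vector $\mathbf u\in\mathbf R^d$ with $I_{S_{\mathbf u}}(\theta_0)<\infty$. Let $\mathbf g$ be the image of $\mathbf u$ under the first $d$ columns, and take $B$ as in (12).

The events $\|\mathbf g\|_2^2<\theta_1m$ and $\|\mathbf g\|_\infty\le B$ are both decreasing in the independent variables $|g_i|$. By Harris's inequality they are positively correlated. Cramér's theorem and (12) then show that both occur with probability at least $\exp(-mI_{S_{\mathbf u}}(\theta_0)-o(m))$.

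Independently, with probability tending to one, the remaining columns satisfy the conclusion of Lemma 11 for $r=\sqrt{\theta_1}$ and a fixed $r'\in(r,\sqrt\theta)$. On the intersection of these events there is a null vector $\mathbf v=(\mathbf u,-\mathbf z)$ with
$$\|\mathbf v\|_2\ge1,\qquad s\|\mathbf v\|_1\le s\sqrt d+r'<\sqrt\theta$$
for large $m$. Optimizing over $\mathbf u$ and letting $\theta_0\uparrow\theta$ gives the matching lower bound. The inequalities $0<I(\theta)\le I_G(\theta)$ follow from Lemma 4.

*Part (a).* Fix $\epsilon>0$. Apply Lemma 12 with $d=1$, and apply Lemma 11 to the last third of the columns with $r=1+\epsilon/2$ and $r'=1+\epsilon$. With probability tending to one, this produces a null vector with $\|\mathbf v\|_2\ge1$ and $s\|\mathbf v\|_1\le s+1+\epsilon$. Hence $\Delta(A)\ge(2-o(1))L$ in probability, whether or not **P** holds.

If **P** holds, part (b) supplies the matching upper bound. If **P** fails, Lemma 13 shows that $\Delta(A)/(2L)$ does not tend to $1$ in probability.

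*Part (c).* Both distributions have **P** by Lemma 3. For Gaussian entries every $S_{\mathbf u}$ is standard Gaussian, so $I=I_G$. The Bernoulli formula is Lemma 7. □
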